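# Symmetries of the Uncolored $O(n)^3$ Tensor Model: Degree Bounds of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnan, Kumar and Sanyal explained part of the degeneracy of the rank three uncolored Majorana tensor model using symmetries built from $n^2$ fermions. They explained its mirror symmetric spectrum using an operator built from about $n^3/2$ fermions. We show that both sizes are optimal up to constant factors. First, there is an absolute constant $\varepsilon>0$ such that, for all sufficiently large $n$, every conserved operator of degree at most $\varepsilon n^2$ is a polynomial in the Hamiltonian and the Noether charges. In this sense the model is non-integrable, and the same statement fails at degree $n^2$. Second, every nonzero operator that anticommutes with the Hamiltonian has degree at least $\lfloor (n+2)/6\rfloor^3$.

## 1 Introduction

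Holographic tensor models [2, 3] share the melonic large-$N$ limit of the Sachdev-Ye-Kitaev (SYK) model, but their couplings are fixed. Their chaotic behavior therefore cannot be justified by genericity. A particular Hamiltonian may have conservation laws that nobody has noticed.

Krishnan, Kumar and Sanyal [1] diagonalized the uncolored $O(n)^3$ model at $n=3$. They found level repulsion, but also large degeneracies. They traced an overall factor of 16 to discrete symmetries, among them a product $N_1$ of $n^2$ fermions, and left the remaining "accidental" degeneracies unexplained. For every $n$ they also constructed a spectral mirror operator $S$, with $n^2(n+1)/2$ fermionic factors.

The discrete symmetries were studied further in [4, 5, 6], and operator growth at $n=3$ was studied numerically in [7]. These works do not address whether the known symmetries are the only ones. There is reason to ask: the model is exactly solvable when one index takes only one or two values [5], and some SYK-like models are integrable [8].

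In this paper we ask how far the constructions of [1] can be improved. Spectral projectors always commute with the Hamiltonian, so the question needs a measure of simplicity. We use the degree of an operator as a polynomial in the fermions, and prove two lower bounds.

The first concerns conserved operators. For large $n$, the Hamiltonian and the Noether charges generate all of them up to degree $\varepsilon n^2$. They do not generate $N_1$, so the first additional symmetry appears at degree $\Theta(n^2)$. The second concerns mirror symmetry. Every operator that implements it has degree of order $n^3$, as $S$ does.

The closest rigorous results are proofs that spin systems have no nontrivial local conserved quantities. These began with Shiraishi [9], and were extended to higher dimensions in [10] and to a general criterion in [11]. We borrow their first step, which is to isolate the largest terms in a commutator. Their later steps use the finite range of the interaction, whereas a tensor model has no spatial locality. It also has $3n(n-1)/2$ charges, all of whose products must be allowed for. Moreover, tensor diagrams cease to be linearly independent at degrees of order $n$, well below the range we need. We therefore work with operator inequalities. To our knowledge, no completeness theorem for the conserved operators of a melonic tensor model was previously available.

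Section 2 states the results, and Sections 3–5 prove them. The norm estimates are derived in two appendices.

## 2 The Uncolored Model and its Symmetries

The fermions $\psi^x$ carry an index $x=(a,b,c)\in\{1,\dots,n\}^3$, with $n\ge2$, and obey $\{\psi^x,\psi^y\}=2\delta_{xy}$. We call the three index positions *slots*. An *operator* is an element of the complex Clifford algebra generated by the $\psi^x$. The gamma matrices of [1] represent this algebra faithfully for both even and odd $n$.

Every operator has a unique expansion in ordered products of distinct fermions. Its *degree* is the length of the longest product that occurs.

After a shift and a rescaling, the Hamiltonian of [1] is
$$
H=\frac14\Big(\sum \psi^{abc}\psi^{ab'c'}\psi^{a'bc'}\psi^{a'b'c}-n^4\Big).
$$
It commutes with the Noether charges
$$
Q_1^{aa'}=\sum_{b,c}\psi^{abc}\psi^{a'bc}\qquad(a\neq a'),
$$
and with the analogous charges $Q_2,Q_3$ of the other two slots. Let $\mathcal A$ be the unital algebra generated by $H$ and these charges.

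**Theorem 1.** *There are absolute constants $\varepsilon>0$ and $n_0$ such that the following hold whenever $n\ge n_0$ and $\deg X\le\varepsilon n^2$.*

*(a) If $[H,X]=0$, then $X\in\mathcal A$.*

*(b) If $X\notin\mathcal A$, let $k$ be the least degree of an element of $X+\mathcal A$. The $j$-fold commutator $[H,\dots[H,X]\dots]$ has degree exactly $k+2j$ for every $1\le j\le\varepsilon n^2$.*

*(c) If $[H,X]=\omega X$ with $\omega\ne0$, then $X=0$.*

Parts (b) and (c) have counterparts for lattice spin systems; see [10, 11].

The order $n^2$ cannot be improved. Consider the operator of [1], written for general $n$ in [5]:
$$
N_1=\prod_{b,c}\psi^{1bc}.
$$
It has degree $n^2$. It commutes with $H$, because each term of $H$ has an even number of fermions with first index 1.

We claim that $N_1\notin\mathcal A$. For odd $n$ this is clear, since $N_1$ is odd and $\mathcal A$ is even. For even $n$, the Casimir operator
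$$
\mathrm{Pf}=\sum_{\pi\in S_n}\mathrm{sgn}(\pi)\,Q_1^{\pi(1)\pi(2)}\cdots Q_1^{\pi(n-1)\pi(n)}
$$
commutes with $\mathcal A$. It is nonzero, because $\psi^{111}\psi^{211}\cdots\psi^{n11}$ occurs in it with coefficient $n!$. Conjugation by $N_1$ reverses the fermions with first index 1, and hence reverses $\mathrm{Pf}$. This proves the claim.

**Theorem 2.** *If $X\ne0$ anticommutes with $H$, then*
$$
\deg X\ge\lfloor (n+2)/6\rfloor^3 .
$$
*For the rank three Gurau-Witten Hamiltonian $\sum\psi_0^{abc}\psi_1^{ab'c'}\psi_2^{a'bc'}\psi_3^{a'b'c}$, the corresponding bound is $\lfloor (n+1)/2\rfloor^3$.*

The mirror operators of [1] have degrees $n^2(n+1)/2$ and $n^3$ in these two models. A variant of the first has degree $n^2(n-1)/2$ [6]. Both bounds thus have the optimal order.

## 3 Operators as States

### 3.1 Leading Symbols

As in studies of operator size in SYK [12], we regard operators as states of an auxiliary Fock space. Let $\Lambda=\bigoplus_k\Lambda^k$ be the Grassmann algebra on generators $\theta_x$, with the ordered monomials orthonormal. An element of $\Lambda$ also denotes left multiplication by that element, and $\partial_x=\theta_x^\dagger$.

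The *symbol* of an operator of degree $k$ is its degree $k$ part, with $\psi$ replaced by $\theta$. Write $h$ and $q_i^{aa'}$ for the symbols of $H$ and $Q_i^{aa'}$. For $x=(a,b,c)$, put
$$
B_x=(\partial_xh)=\sum_{a',b',c'}\theta_{ab'c'}\theta_{a'bc'}\theta_{a'b'c},
\qquad
\Delta=\sum_xB_x\partial_x .
$$

A quartic Majorana monomial anticommutes with another monomial exactly when they share an odd number of fermions. It follows that, if $X$ has degree $k$ and symbol $f$:

- the degree $k+2$ part of $[H,X]$ is $-2\Delta f$, and there is no higher part;
- the degree $k+4$ part of $\{H,X\}$ is $2hf$.

The operator $\Delta$ is an even derivation of $\Lambda$. It annihilates $h$ and all the $q_i^{aa'}$.

Three vertices of a term in $h$ determine the fourth. A term of $B_x$ is nonzero when $(a',b',c')$ differs from $x$ in at least two slots, and different such triples give different monomials. Therefore
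$$
\langle B_x,B_y\rangle=\kappa\,\delta_{xy},\qquad \|h\|^2=n^3\kappa/4,\qquad \kappa=n^3-3n+2. \tag{3.1}
$$

Let $R_1,\dots,R_L$ list the unit vectors $h/\|h\|$ and $q_i^{aa'}/n$ with $a<a'$. They are even, so they commute. They generate a unital subalgebra $\mathcal P$ and an ideal $I$ of $\Lambda$. We call $f$ *harmonic* if $f\perp I$, or equivalently if $R_\alpha^\dagger f=0$ for every $\alpha$.

### 3.2 Norm Estimates

Fix a degree cutoff $K$ and set
$$
m=n+K,\qquad \eta=m/n^2 .
$$
We assume $\eta\le1$ and $k\le K$ throughout Sections 3 and 4 and the appendices. The letter $C$ denotes absolute constants, which may change between occurrences.

The squared norm of an array of vectors is the sum of the squared norms of its entries. For example, if $f\in\Lambda^k$, the array $\nabla f=(\partial_xf)_x$ satisfies $\|\nabla f\|^2=k\|f\|^2$. For an array $g=(g_x)$, define
$$
(Gg)_x=\sum_y\{B_x^\dagger,B_y\}g_y,\qquad
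(D_1g)_{aa'}=\sum_{b,c}\partial_{a'bc}\,g_{abc},
$$
and define $D_2,D_3$ by permuting the slots.

**Lemma 3.** *Let $g$ have entries in $\Lambda^k$. Then*
$$
\big|\langle g,Gg\rangle-n^3\|g\|^2\big|\le n\sum_i\|D_ig\|^2+C\eta n^3\|g\|^2 .
$$
*We always have $\sum_i\|D_ig\|^2\le6n^2\|g\|^2$. If $\sum_x\partial_xg_x=0$, then $\sum_i\|D_ig\|^2\le(1+3\eta)n^2\|g\|^2$.*

The next lemma says that the known conserved quantities behave almost like independent bosonic creation operators.

**Lemma 4.** *For $\phi_\alpha\in\Lambda^{k-\deg R_\alpha}$,*
$$
\sum_{\alpha,\beta}\langle\phi_\alpha,[R_\alpha^\dagger,R_\beta]\phi_\beta\rangle\ge(1-C\eta)\|\phi\|^2 .
$$

The last one says that $\Delta$ produces very little of these quantities from a harmonic vector.

**Lemma 5.** *If $f\in\Lambda^k$ is harmonic, then*
$$
\sum_\alpha\|R_\alpha^\dagger\Delta f\|^2\le C\eta\,n^3k\|f\|^2 .
$$

These lemmas are proved in Appendix B. The proofs of Lemmas 4 and 5 use Lemma 6 below, which depends only on Lemma 3.

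## 4 Conserved Operators

Since $B_x$ is odd, the canonical anticommutation relations give
$$
\theta_xB_yB_x^\dagger\partial_y=B_y\theta_x\partial_yB_x^\dagger
=\delta_{xy}B_xB_x^\dagger-B_y\partial_y\theta_xB_x^\dagger .
$$
Substituting this into $\Delta^\dagger\Delta=\sum\theta_x\big(\{B_x^\dagger,B_y\}-B_yB_x^\dagger\big)\partial_y$, we obtain
$$
\|\Delta f\|^2=\|\Delta^\dagger f\|^2+\langle\nabla f,G\nabla f\rangle-\sum_x\|B_x^\dagger f\|^2. \tag{4.1}
$$

The operator $\Delta$ replaces one fermion by a triangle of three. The middle term of (4.1) counts the ways to do this, and the last term counts triangles already present. We will show that the middle term is the larger one on harmonic vectors of positive degree. We then reduce the general case to this one.

### 4.1 Counting Triangles

**Lemma 6.** *For $f\in\Lambda^k$ and an array $g$ with entries in $\Lambda^k$,*
$$
\sum_x\|B_x^\dagger f\|^2\le Cn^3k\|f\|^2,\qquad
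\Big\|\sum_xB_xg_x\Big\|^2\le Cn^3(k+1)\|g\|^2 .
$$
*If $h^\dagger f=0$, the first bound improves to $(\tfrac23+C\eta)n^3k\|f\|^2$.*

*Proof.* By Cauchy–Schwarz,
$$
\Big\|\sum_xB_xg_x\Big\|^2
=\langle g,Gg\rangle-\sum_{x,y}\langle B_y^\dagger g_x,B_x^\dagger g_y\rangle
\le\langle g,Gg\rangle+\sum_{x,y}\|B_y^\dagger g_x\|^2. \tag{4.2}
$$
Let $\mu_k$ be the maximum of $\sum_x\|B_x^\dagger f\|^2$ over the unit ball of $\Lambda^k$. It vanishes for $k<3$. Take a maximizer $f$ and put $g_x=B_x^\dagger f$. Then $\mu_k=\|g\|^2=\langle f,\sum_xB_xg_x\rangle$, so (4.2) gives
$$
\mu_k^2\le\langle g,Gg\rangle+\mu_{k-3}\,\mu_k. \tag{4.3}
$$
Lemma 3 now yields $\mu_k\le Cn^3+\mu_{k-3}$. This proves the first bound, and the second follows from (4.2).

For the improvement, define $\mu_k$ using $\Lambda^k\cap\ker h^\dagger$ instead. The vectors $g_x$ remain in $\ker h^\dagger$, because $h^\dagger$ commutes with $B_x^\dagger$. Hence (4.3) still holds. Euler's identity $\sum_x\theta_xB_x=4h$ gives
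$$
\sum_x\partial_xg_x=-4h^\dagger f=0 .
$$
The sharper part of Lemma 3 therefore applies, and $\mu_k\le(2+C\eta)n^3+\mu_{k-3}$. We iterate this at most $k/3$ times. ∎

If $f$ is harmonic, then $(D_i\nabla f)_{aa'}=(q_i^{aa'})^\dagger f=0$ for $a\ne a'$, and the diagonal entries vanish identically. Lemmas 3 and 6 and identity (4.1) give
$$
\|\Delta f\|^2\ge(\tfrac13-C\eta)\,n^3k\|f\|^2
\qquad(f\in\Lambda^k\text{ harmonic}). \tag{4.4}
$$

### 4.2 Separating the Known Charges

We next need an analogue of the classical separation of polynomials into invariants and harmonics [13]. We obtain it from Lemma 4 by the standard positivity argument for a Koszul complex. For a multi-index $\nu$, write $R^\nu=\prod_\alpha R_\alpha^{\nu_\alpha}$.

**Lemma 7.** *If $\eta$ is smaller than a suitable absolute constant, then for every $k\le K$:*

*(a) each $u\in I\cap\Lambda^k$ satisfies $\|u\|^2\le2\sum_\alpha\|R_\alpha^\dagger u\|^2$;*

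*(b) each $f\in\Lambda^k$ has a unique expansion $f=\sum_\nu R^\nu f_\nu$, where $f_\nu$ is harmonic of degree $k-\sum_\alpha\nu_\alpha\deg R_\alpha$.*

*Proof.* Suppose that $\phi_\alpha\in\Lambda^{k-\deg R_\alpha}$ and that $R_\beta^\dagger\phi_\alpha=R_\alpha^\dagger\phi_\beta$. For small $\eta$, Lemma 4 gives
$$
\Big\|\sum_\alpha R_\alpha\phi_\alpha\Big\|^2
=\sum_{\alpha,\beta}\langle\phi_\alpha,[R_\alpha^\dagger,R_\beta]\phi_\beta\rangle
+\sum_{\alpha,\beta}\|R_\beta^\dagger\phi_\alpha\|^2
\ge\tfrac12\|\phi\|^2. \tag{4.5}
$$
The same holds with all indices, in both hypothesis and conclusion, restricted to $\alpha,\beta\le\ell$.

(a) The nonnegative operator $\sum_\alpha R_\alpha R_\alpha^\dagger$ on $\Lambda^k$ has range $I\cap\Lambda^k$. Let $u$ be a unit eigenvector with eigenvalue $\lambda>0$. Applying (4.5) to $\phi_\alpha=R_\alpha^\dagger u$ gives $\lambda^2\ge\lambda/2$. So every nonzero eigenvalue is at least $1/2$.

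(b) Consider the relations $\sum_{\alpha\le\ell}R_\alpha\phi_\alpha=0$ of degree $k$. Call a relation trivial if $\phi_\alpha=\sum_{\beta\le\ell}R_\beta\chi_{\alpha\beta}$ with $\chi_{\alpha\beta}=-\chi_{\beta\alpha}$. A relation orthogonal to all trivial ones satisfies $R_\beta^\dagger\phi_\alpha=R_\alpha^\dagger\phi_\beta$, so it vanishes by (4.5). Thus every relation is trivial, and in particular $\phi_\ell$ lies in the ideal $(R_1,\dots,R_{\ell-1})$.

It follows that multiplication by $R_\ell$ is injective on $\Lambda/(R_1,\dots,R_{\ell-1})$ whenever the product has degree at most $K$. Passing to the next quotient therefore multiplies the Hilbert series by $1-t^{\deg R_\ell}$, modulo $t^{K+1}$. Hence
$$
\mathrm{Hilb}_{\Lambda}(t)\equiv
\frac{\mathrm{Hilb}_{\Lambda/I}(t)}{\prod_\alpha(1-t^{\deg R_\alpha})}
\pmod{t^{K+1}} .
$$
Expansions of the stated form exist by induction on degree, since $\Lambda=I^\perp\oplus I$. The displayed identity says that the space of such expansions has the same dimension as $\Lambda^k$. They are therefore unique. ∎

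### 4.3 Growth of Operators

**Proposition 8.** *There is an absolute constant $\eta_0>0$ with the following property. If $\eta\le\eta_0$, $k+2\le K$ and $f\in\Lambda^k\setminus\mathcal P$, then $\Delta f\notin\mathcal P$.*

*Proof.* First let $f\ne0$ be harmonic of degree $k\ge1$. If $\Delta f$ belonged to $I$, Lemmas 7(a) and 5 would give $\|\Delta f\|^2\le C\eta n^3k\|f\|^2$. For small $\eta$ this contradicts (4.4). So $\Delta f$ has a nonzero harmonic part.

For general $f\notin\mathcal P$, use the expansion of Lemma 7(b). Discard the terms with constant $f_\nu$, since $\Delta$ annihilates them. Among the remaining nonzero terms, choose $\nu_0$ with the least sum of entries. We have
$$
\Delta f=\sum_\nu R^\nu\Delta f_\nu .
$$
Expand each $\Delta f_\nu$ by Lemma 7(b). By minimality, the resulting coefficient of $R^{\nu_0}$ is exactly the harmonic part of $\Delta f_{\nu_0}$. This is nonzero and has positive degree. An element of $\mathcal P$ has only constant coefficients, so uniqueness gives $\Delta f\notin\mathcal P$. ∎

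*Proof of Theorem 1.* Put $\varepsilon=\eta_0/6$ and $K=\lfloor3\varepsilon n^2\rfloor$. Choose $n_0$ so that $1/n\le\eta_0/2$ and $\varepsilon n^2\ge2$ for $n\ge n_0$. Then $\eta\le\eta_0$.

Suppose $X\notin\mathcal A$, and choose $X'\in X+\mathcal A$ of least degree $k$. Its symbol $f$ is not in $\mathcal P$. Otherwise we could lower the degree by subtracting the corresponding polynomial in $H$ and the charges.

By Proposition 8, $\Delta^jf\notin\mathcal P$ as long as $k+2j\le K$, and this includes all $j\le\varepsilon n^2$. In particular $\Delta^jf\ne0$. The iterated commutators of $H$ with $X$ and with $X'$ coincide, and their symbols are $(-2\Delta)^jf$. This proves (b), and (a) follows by taking $j=1$.

In (c), a nonzero $X$ cannot belong to $\mathcal A$. Its first two commutators would have equal degrees, contradicting (b). ∎

## 5 Spectral Mirror Symmetry

If $X$ anticommutes with $H$, its symbol satisfies $hf=0$. To prove Theorem 2, we show that multiplication by $h$ is injective in low degrees. We use Strassen's degeneration by a sum of squares [14], in the form developed for graph tensors by Vrana and Christandl [15].

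Begin with the Gurau-Witten model. Let $t=\lfloor(n+1)/2\rfloor$. After relabeling index values, we can select variables for which the corresponding part of $h$ is
$$
h'=\sum_{a,b,c=1}^{t}\ \sum_{a',b',c'=2}^{2t}
\xi^0_{abc}\,\xi^1_{ab'c'}\,\xi^2_{a'bc'}\,\xi^3_{a'b'c}. \tag{5.1}
$$
Every other term of $h$ contains an unselected variable.

Give the selected variables integer weights so that the term in (5.1) has total weight
$$
(a'-b-c)^2+(b'-a-c)^2+(c'-a-b)^2 .
$$
This is possible because the polynomial contains none of $aa',bb',cc'$, while every other pair of indices occurs together on some variable. Give the unselected variables a weight so large that every term containing one has positive weight.

The lowest weight part $h_0$ of $h$ then consists of the $t^3$ terms with
$$
a'=b+c,\qquad b'=a+c,\qquad c'=a+b .
$$
Any one variable in such a term determines $(a,b,c)$. These terms therefore occupy disjoint blocks of four variables.

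If $hf=0$ with $0\ne f\in\Lambda^k$, the lowest weight part $f_0$ of $f$ satisfies $h_0f_0=0$. On a monomial of degree $k$,
$$
[h_0^\dagger,h_0]=\#\{\text{empty blocks}\}-\#\{\text{full blocks}\}\ge t^3-k .
$$
Thus $0=\|h_0f_0\|^2\ge(t^3-k)\|f_0\|^2$, and $k\ge t^3$.

For the uncolored model, we first change basis in $\mathbb C^n$ so that the contraction $\delta_{aa'}$ becomes $\delta_{\bar aa'}$. Here $a\mapsto\bar a$ is an involution with at most one fixed point. This induces a graded automorphism of $\Lambda$, after which
$$
h=\frac14\sum\theta_{abc}\,\theta_{\bar ab'c'}\,\theta_{a'\bar b\bar c'}\,\theta_{\bar a'\bar b'\bar c}.
$$
Let $t=\lfloor(n+2)/6\rfloor$. Since $6t-2\le n$, there are index sets $E,F$ of sizes $t$ and $2t-1$ such that $E,\bar E,F,\bar F$ are disjoint. (If $t=0$, there is nothing to prove.) Select the variables with indices in
$$
E\times E\times E,\qquad \bar E\times F\times F,\qquad
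F\times\bar E\times\bar F,\qquad \bar F\times\bar F\times\bar E .
$$

In each slot, these four families use four different index sets. The contractions therefore force a term made of selected variables to contain one variable of each family. The four possible positions of the first family are related by even permutations of the factors, and together they cancel the factor $1/4$. The selected part of $h$ is again (5.1), so $k\ge t^3$ as before. This proves Theorem 2. ∎

## 6 Conclusions

We have determined two thresholds of the rank three uncolored model at large $n$, up to constant factors. The first symmetry outside the algebra of the Hamiltonian and the charges has degree $\Theta(n^2)$. The first mirror operator has degree $\Theta(n^3)$. The constructions of [1] attain both orders.

This restricts possible explanations of accidental degeneracies at large $n$. An element of $\mathcal A$ preserves each rotation multiplet inside an energy eigenspace. A symmetry connecting two different multiplets must therefore have degree greater than $\varepsilon n^2$.

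We have not computed $\varepsilon$ or $n_0$, so Theorem 1 makes no statement about $n=3$. It does not establish random matrix level statistics, and it does not cover colored models or higher ranks. It would be interesting to know whether its exact threshold is $n^2$. One can also ask whether adjoining the reflections to $\mathcal A$ moves the threshold up to order $n^3$.

## Appendix A: Sums of Swaps and Contractions

Let $V=(\mathbb C^n)^{\otimes3}$. We identify an array $(g_x)$ with entries in $\Lambda^k$ with a tensor in $V^{\otimes(k+1)}$. Factor $0$ carries the index $x$, and the tensor is antisymmetric in factors $1,\dots,k$. The labels $p,r$ range over $1,\dots,k$. In this description,
$$
\theta_u\partial_z=\sum_p|u\rangle\langle z|_p,\qquad
\theta_u\theta_v\partial_w\partial_z=\sum_{p\ne r}|u\rangle\langle z|_p\,|v\rangle\langle w|_r .
$$

On $\mathbb C^n\otimes\mathbb C^n$, let $\mathsf s$ be the swap and let $\mathsf e=\sum_{a,a'}|aa\rangle\langle a'a'|$. Subscripts specify the two factors on which these act, and a superscript specifies the slot. We always take $\{i,j,l\}=\{1,2,3\}$. Within one slot, for $p\ne r$,
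$$
\mathsf e_{0p}\mathsf e_{0p}=n\mathsf e_{0p},\qquad
\mathsf s_{0p}\mathsf s_{0r}=\mathsf s_{0r}\mathsf s_{pr},\qquad
\mathsf e_{0p}\mathsf e_{0r}=\mathsf e_{0p}\mathsf s_{pr}. \tag{A.1}
$$
Antisymmetry gives
$$
\mathsf s^i_{pr}\mathsf s^j_{pr}\,g=-\mathsf s^l_{pr}\,g. \tag{A.2}
$$
Operator norms in this appendix are taken on $V\otimes\Lambda^k$.

**Lemma A1.** *We have $0\le\sum_p\mathsf e^i_{0p}\le m$. For $\mathsf z\in\{\mathsf s,\mathsf e\}$ and a unit vector $v\in\mathbb C^n$,*
$$
\Big\|\sum_p\mathsf z^i_{0p}\,|v\rangle\langle v|^j_p\Big\|\le2n .
$$

*Proof.* Let $E_{aa'}$ generate an irreducible representation of $\mathfrak{gl}(n)$ with highest weight $\lambda$. Its quadratic Casimir is $\sum_c\lambda_c(\lambda_c+n+1-2c)$. Tensoring with the defining representation, or with its dual, raises or lowers one $\lambda_c$ by 1. Taking differences of Casimirs shows that the eigenvalues of
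$$
\sum|a'\rangle\langle a|\otimes E_{aa'}
\qquad\text{and}\qquad
\sum|a\rangle\langle a'|\otimes E_{aa'}
$$
are among the numbers $\lambda_c+1-c$ and $\lambda_c+n-c$, respectively.

For the first claim, take $E_{aa'}=\sum_{b,c}\theta_{abc}\partial_{a'bc}$, whose weights have entries in $[0,k]$. For the second, a unitary rotation of slot $j$ makes $v$ a basis vector. Up to a permutation of slots, we then have $E_{aa'}=\sum_c\theta_{a1c}\partial_{a'1c}$. By the exclusion principle, its weights have entries in $[0,n]$. ∎

The first claim and its adjoint form say that, for $\phi_a\in\Lambda^k$ and $\chi_{bc}\in\Lambda^{k-1}$,
$$
\sum_{b,c}\Big\|\sum_a\partial_{abc}\phi_a\Big\|^2\le m\|\phi\|^2,\qquad
\sum_a\Big\|\sum_{b,c}\theta_{abc}\chi_{bc}\Big\|^2\le m\|\chi\|^2. \tag{A.3}
$$

The next estimate is what lets us reach degree of order $n^2$. Its left side has $k(k-1)$ terms, yet the bound is linear in the cutoff.

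**Lemma A2.** *For $\mathsf z,\mathsf w\in\{\mathsf s,\mathsf e\}$,*
$$
\Big\|\sum_{p\ne r}\mathsf z^i_{0p}\mathsf w^j_{pr}\Big\|\le Cnm .
$$

*Proof.* For an $n\times n$ matrix $A$, put
$$
\Phi(A)=\sum_p\mathsf z^i_{0p}A^j_p,\qquad \rho(A)=\sum_pA^j_p .
$$
Then $[\Phi(A),\rho(A')]=\Phi([A,A'])$. For Hermitian $A$ we have two bounds, in terms of the trace norm and the operator norm:
$$
\|\Phi(A)\|\le2n\|A\|_1,\qquad \|\Phi(A)\|\le m\|A\|. \tag{A.4}
$$
The first follows by diagonalizing $A$ and using Lemma A1. The second is the triangle inequality if $\mathsf z=\mathsf s$. If $\mathsf z=\mathsf e$, it follows from $\pm\Phi(A)\le\|A\|\Phi(1)$.

Let $\mathfrak g$ be $\mathfrak{gl}(n)$ or $\mathfrak{so}(n)$, with bases $A_\mu,\tilde A_\mu$ dual under the trace form. In these two cases, $\sum_\mu A_\mu\otimes\tilde A_\mu$ equals $\mathsf s$ and $(\mathsf s-\mathsf e)/2$, respectively. Consider
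$$
\Omega=\sum_\mu\Phi(A_\mu)\rho(\tilde A_\mu).
$$
Its terms with $p=r$ sum to $n\Phi(1)$ or $\frac{n-1}2\Phi(1)$, which have norm at most $nm$. It is therefore enough to bound $\Omega$ for both algebras.

The operator $\Omega$ is Hermitian and commutes with $\rho(\mathfrak g)$. Hence $\|\Omega\|=|\langle g,\Omega g\rangle|$ for some unit highest weight vector $g$, of weight $\lambda$ say. We evaluate this as one evaluates a Casimir operator.

Normalize the root vectors by $\mathrm{tr}(A_\alpha A_{-\alpha})=1$. For a positive root $\alpha$, both $\rho(A_\alpha)$ and $\rho(A_{-\alpha})^\dagger$ annihilate $g$. The roots $\pm\alpha$ thus contribute $\langle g,\Phi([A_\alpha,A_{-\alpha}])g\rangle$. Adding the Cartan terms gives
$$
\langle g,\Omega g\rangle=\langle g,(\Phi(A_\lambda)+\Phi(A_+))g\rangle ,
$$
where $A_\lambda$ and $A_+$ are the Hermitian Cartan matrices dual to $\lambda$ and to the sum of the positive roots.

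The weight $\lambda$ is a sum of $k$ weights of $\mathbb C^n$, so $\|A_\lambda\|_1\le k$. The eigenvalues of $A_+$ are $n+1-2c$ for $\mathfrak{gl}(n)$, and are of the form $\pm(n-2c)/2$ or $0$ for $\mathfrak{so}(n)$. So $\|A_+\|\le n$. By (A.4), $\|\Omega\|\le2nk+nm$. ∎

Now define
$$
F_{il}^{aa'}=\sum_p|a\rangle\langle a'|^i_p\,\mathsf s^l_{0p},\qquad
Y_{il}=\sum_{a,a'}F_{il}^{aa'}F_{il}^{a'a},
$$
$$
W_i=\sum_{p\ne r}\mathsf e^i_{pr}\mathsf s^j_{0p}\mathsf s^l_{0r},\qquad
U_{il}=\sum_p\mathsf e^i_{0p}\mathsf s^l_{0p}=\sum_{a,a'}|a\rangle\langle a'|^i_0\,F_{il}^{aa'} .
$$

**Lemma A3.** *We have $\|Y_{il}\|,\|W_i\|\le Cnm$ and $\|U_{il}\|\le m$. For $f\in\Lambda^k$,*
$$
\|U_{il}\nabla f\|^2\le Cnm\,k\|f\|^2 .
$$

*Proof.* By (A.1) and (A.2),
$$
Y_{il}=nk+\sum_{p\ne r}\mathsf s^l_{0p}\mathsf s^l_{0r}\mathsf s^i_{pr}
=nk-\sum_{p\ne r}\mathsf s^l_{0r}\mathsf s^j_{pr},
$$
so Lemma A2 bounds $Y_{il}$. Next,
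$$
W_i=\sum_{a,a'}F_{ij}^{aa'}F_{il}^{aa'}-\sum_p\mathsf s^j_{0p}\mathsf s^l_{0p}.
$$
Since $(F_{il}^{aa'})^\dagger=F_{il}^{a'a}$, Cauchy–Schwarz gives $\|W_i\|\le(\|Y_{ij}\|\|Y_{il}\|)^{1/2}+k$. The bound on $U_{il}$ follows from $\pm U_{il}\le\sum_p\mathsf e^i_{0p}$.

Finally, (A.1) and (A.2) give
$$
U_{il}U_{il}=n\sum_p\mathsf e^i_{0p}-\sum_{p\ne r}\mathsf e^i_{0p}\mathsf s^l_{0r}\mathsf s^j_{pr}.
$$
We apply this on $V\otimes\Lambda^{k-1}$ to $\nabla f$, which is antisymmetric in all its factors, including factor $0$. In the expectation of each term of the last sum, we may therefore exchange the labels $0$ and $r$. This turns that sum into $W_i$. Hence $\|U_{il}\nabla f\|^2\le(nm+\|W_i\|)\|\nabla f\|^2$. ∎

## Appendix B: Wick Expansions

For homogeneous $A,A'\in\Lambda$, Wick's theorem reads
$$
A^\dagger A'=\sum_{d\ge0}\frac{\pm1}{d!}\sum_{w_1,\dots,w_d}
(\partial_{w_d}\cdots\partial_{w_1}A')\,(\partial_{w_d}\cdots\partial_{w_1}A)^\dagger .
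$$
The signs depend only on the degrees and on the number $d$ of contractions. The term $d=0$ cancels in a graded commutator. For equal degrees, the fully contracted term is $\langle A,A'\rangle$. We will not need the other signs.

**Single contractions.** These involve $M_{yw}=(\partial_wB_y)=\sum_iM^i_{yw}$, where
$$
M^1_{(abc),(a'b'c')}=\delta_{aa'}\sum_d\theta_{dbc'}\theta_{db'c},
$$
and $M^2,M^3$ are obtained by cycling the slots. Moving either of the two $\theta$'s to the left shows that, for either choice of $l\ne i$,
$$
\sum_{y,w}M^i_{yw}\partial_yg_w=\pm\sum_u\theta_u(U_{il}g)_u. \tag{B.1}
$$
We also use the adjoint form of $\|\nabla f\|^2=k\|f\|^2$:
$$
\Big\|\sum_u\theta_ug_u\Big\|^2\le k\|g\|^2\qquad(g_u\in\Lambda^{k-1}). \tag{B.2}
$$

**Double contractions.** Write $h=\frac1{24}\sum T_{xyzw}\theta_x\theta_y\theta_z\theta_w$, with $T$ antisymmetric. Then $T$ is a signed sum of six products of Kronecker deltas. They correspond to the six ways of assigning the three pairings of $\{x,y,z,w\}$ to the three slots. Put
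$$
Z(x,z;y,u)=\sum_{v,w}T_{xzvw}T_{yuvw}.
$$
In each term of each factor, exactly one slot pairs $v$ with $w$. The 36 terms of $Z$ are accordingly of two types.

- **Type I.** These two slots differ. Both then carry the pairing $(xz)(yu)$. The third slot carries $(xy)(zu)$ or $(xu)(zy)$.
- **Type II.** These two slots are the same slot $i$. It carries $(xz)(yu)$, and a closed loop gives a factor $n$. The other two slots either both carry $(xy)(zu)$ or both carry $(xu)(zy)$. For each $i$, each alternative occurs twice.

### B.1 Proof of Lemma 3

Wick's theorem and (3.1) give
$$
\{B_x^\dagger,B_y\}=\kappa\delta_{xy}\pm\frac12\sum_{z,u}Z(x,z;y,u)\theta_u\partial_z\pm\sum_wM_{yw}M_{xw}^\dagger .
$$

*The middle term.* Here the pairings $(xz)(yu)$, $(xy)(zu)$ and $(xu)(zy)$ act as $\mathsf s_{0p}$, $1$ and $\mathsf e_{0p}$, respectively. Each term of Type I has norm at most $nk$, as does the first alternative of Type II. What remains is, for each $i$, a multiple of
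$$
\sum_p\mathsf s^i_{0p}\mathsf e^j_{0p}\mathsf e^l_{0p},
$$
with coefficient at most $n$ in absolute value. This operator lies between $\pm\sum_p\mathsf e^j_{0p}\mathsf e^l_{0p}=\pm D_i^\dagger D_i$.

*The last term.* It has nine parts $\sum_wM^i_{yw}(M^{i'}_{xw})^\dagger$. The part with $i=i'$ is $W_i$, which Lemma A3 bounds. For $(i,i')=(1,2)$, the expectation in $g$ is
$$
\sum_{b,c,c',a'',c''}\Big\langle
\sum_{b',d}\partial_{db'c}\partial_{dbc'}\,g_{a''b'c''},\
\sum_{a,d'}\partial_{a''d'c'}\partial_{ad'c''}\,g_{abc}\Big\rangle .
$$
The squared norms of the two arrays are the expectations in $g$ of $\sum_{p\ne r}\mathsf e^2_{0p}\mathsf e^1_{pr}$ and $\sum_{p\ne r}\mathsf e^1_{0p}\mathsf e^2_{pr}$. By Lemma A2 and Cauchy–Schwarz, this part is at most $Cnm\|g\|^2$ in absolute value. The other parts follow by permuting slots. Since $nm=\eta n^3$ and $|\kappa-n^3|\le3n$, the first assertion follows.

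*The bounds on $D_i$.* Normal ordering gives
$$
(D_1D_1^\dagger\phi)_{aa'}=n^2\phi_{aa'}-(L_{11}\phi)_{aa'},\qquad
(D_1D_2^\dagger\phi)_{aa'}=n\delta_{aa'}\sum_b\phi_{bb}-(L_{12}\phi)_{aa'},
$$
where
$$
(L_{11}\phi)_{aa'}=\sum_{a'',b,c}\theta_{a''bc}\partial_{a'bc}\phi_{aa''},\qquad
(L_{12}\phi)_{aa'}=\sum_{b,b',c}\theta_{ab'c}\partial_{a'bc}\phi_{bb'} .
$$
The operator $L_{11}$ is a sum of at most $k$ swaps. Also,
$$
\langle\chi,L_{12}\phi\rangle=\sum_{a',b',c}\Big\langle\sum_a\partial_{ab'c}\chi_{aa'},\sum_b\partial_{a'bc}\phi_{bb'}\Big\rangle ,
$$
to which (A.3) applies. Defining the other $L_{ii'}$ by permuting slots, we obtain
$$
\|L_{ii'}\|\le m. \tag{B.3}
$$
In particular, $\|D_i\|^2\le n^2+m\le2n^2$.

Suppose now that $\sum_x\partial_xg_x=0$. Then each array $\phi^{(i)}=D_ig$ has zero trace, so the trace terms above vanish and
$$
\Big\|\sum_iD_i^\dagger\phi^{(i)}\Big\|^2\le(n^2+3m)\sum_i\|\phi^{(i)}\|^2 .
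$$
Combining this with $\sum_i\|\phi^{(i)}\|^2=\langle g,\sum_iD_i^\dagger\phi^{(i)}\rangle$ proves the last assertion. ∎

### B.2 Proof of Lemma 4

We treat the three kinds of block separately.

*Two charges.* The $q_i^{aa'}$ with $a<a'$ are orthogonal and have norm $n$. After normalization, their double contractions give the identity. Extend the coefficients $\phi_\alpha$ of each slot to an antisymmetric array $\phi^{(i)}$. The single contractions contribute
$$
\pm n^{-2}\sum_{i,i'}\langle\phi^{(i)},L_{ii'}\phi^{(i')}\rangle .
$$
By (B.3), this is at most $6\eta\|\phi\|^2$ in absolute value.

*Two copies of $h$.* In $[h^\dagger,h]$, four contractions give $\|h\|^2\ge n^6/8$. Three give $\pm\kappa$ times the degree. One gives $\pm\sum_xB_xB_x^\dagger$, of norm at most $Cn^3k$ by Lemma 6.

Two contractions give a constant multiple of $\sum Z(x,z;y,u)\theta_y\theta_u\partial_z\partial_x$. Here $(xz)(yu)$ acts as $\mathsf e_{pr}$, and the other pairings act unitarily. Each term of either type thus has norm at most $n^2$ per pair of particles. Altogether,
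$$
\big\|[h^\dagger,h]-\|h\|^2\big\|\le C(n^3k+n^2k^2)\le C\eta\|h\|^2 .
$$

*A charge and $h$.* For $a\ne a'$, differentiation gives
$$
(\partial_{a'bc}B_{abc})=\sum_{c'}\theta_{abc'}\theta_{a'bc'}-\sum_{b'}\theta_{ab'c}\theta_{a'b'c}.
$$
The sum over $b,c$ vanishes. Thus $(q_1^{aa'})^\dagger$ annihilates the vector $h$, and
$$
[(q_1^{aa'})^\dagger,h]=\sum_{b,c}(B_{a'bc}\partial_{abc}-B_{abc}\partial_{a'bc}).
$$
For $\chi$ homogeneous of degree at most $k$, Lemma 6 gives
$$
\sum_{a,a'}\Big\|\sum_{b,c}B_{abc}\partial_{a'bc}\chi\Big\|^2
\le Cn^3k\cdot nk\|\chi\|^2\le C\eta^2n^8\|\chi\|^2 .
$$
After division by $n^2\|h\|^2$, this shows that the mixed block has norm at most $C\eta$. The other slots are treated identically. ∎

### B.3 Proof of Lemma 5

Let $f\in\Lambda^k$ be harmonic, with $\|f\|=1$. Then
$$
R_\alpha^\dagger\Delta f=\sum_y[R_\alpha^\dagger,B_y]\partial_yf .
$$

*The charges.* The operator $(q_1^{aa'})^\dagger$ annihilates the vector $h$, and hence also its derivatives $B_y$. So only single contractions survive. Put
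$$
g^{aa'}=|a\rangle\langle a'|^1_0\,\nabla f,\qquad
X_i^{aa'}=\sum_{y,w}M^i_{yw}\partial_yg^{aa'}_w .
$$
Then
$$
(q_1^{aa'})^\dagger\Delta f=\pm\sum_i(X_i^{aa'}-X_i^{a'a}).
$$

For $i=1$, use (B.1), (B.2) and Lemma A3:
$$
\sum_{a,a'}\|X_1^{aa'}\|^2\le k\sum_{a,a'}\|U_{12}g^{aa'}\|^2
=k\langle\nabla f,Y_{12}\nabla f\rangle\le Cnmk^2 .
$$

For $i\in\{2,3\}$, choose $l$ in (B.1) so that $\{i,l\}=\{2,3\}$. Then $U_{il}$ does not act on slot 1, and
$$
X_i^{aa'}=\pm\sum_{b,c}\theta_{abc}(U_{il}\nabla f)_{a'bc}.
$$
Applying (A.3) for each $a'$, followed by Lemma A3, gives
$$
\sum_{a,a'}\|X_i^{aa'}\|^2\le m\|U_{il}\nabla f\|^2\le Cnm^2k .
$$
The same bounds hold for the charges of the other slots. After division by $n^2$, their total contribution is at most $C\eta^2n^3k$.

*The Hamiltonian.* In $\sum_y[h^\dagger,B_y]\partial_yf$, three contractions give a multiple of $\sum_y\partial_y\partial_yf=0$. Two contractions give a multiple of
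$$
\sum Z(x,z;y,u)\,\theta_u\partial_z\partial_x\partial_yf .
$$
In a term of Type I, the derivatives $\partial_x,\partial_z$ are contracted in two slots. In a term of Type II, $\partial_y$ is contracted in two slots with one of $\partial_x,\partial_z$. Such a pair is either zero or, up to sign, one of the operators $(q_i^{aa'})^\dagger$. Every term therefore annihilates $f$.

The single contraction is $\pm\sum_{y,w}M_{yw}\partial_yB_w^\dagger f$. By (B.1), (B.2), the bound $\|U_{il}\|\le m$ and Lemma 6, its squared norm is at most
$$
9km^2\sum_w\|B_w^\dagger f\|^2\le Cn^3m^2k^2\le C\eta^3n^9k .
$$
Dividing by $\|h\|^2\ge n^6/8$ and using $\eta\le1$ completes the proof. ∎
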